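\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\Rhat}{\widehat R}

\title{Measuring robustness to label shift via products of losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The robustness of a classifier to label shift can be measured by its worst risk over all label distributions within KL-divergence $r$ of the training one. Existing work computes this quantity from empirical per-class errors. With $L$ classes and only $m$ examples of each, the adversary then exploits sampling noise as well as real weaknesses. How accurately can the robust risk be measured at all? We answer this question for nearly balanced classes. We determine the minimax error up to constants for all $L,m\ge2$ and $0\le r\le\log L$. When $m\gg\log L$ and $r$ is not polynomially small in $L$, we also find the exact constant: the error is $(1+o(1))\,r/\sqrt{8m\log L}$. The usual plug-in evaluation has error of order $\sqrt{r/m}$. Our estimator multiplies the shifted losses within each class and then solves a one-dimensional problem. Minimising it is also a minimax optimal way to choose among classifiers, whereas minimising the empirical robust objective is suboptimal even for two candidates.
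\end{abstract}

\section{Introduction}

A classifier with good average accuracy may do badly once its hard classes become more frequent. \citet{zhang} guard against this with distributionally robust optimisation (DRO), in which an adversary picks any label distribution in a KL ball of radius $r$. They evaluate a model by computing its per-class validation errors, letting the adversary reweight them, and plotting the result against the radius. Their main benchmark is ImageNet, which has $L=1000$ classes and $m=50$ validation images per class.

With so many small classes, some will look hard by chance. Consider a model whose error rate is exactly $50\%$ on every class, so that no label shift affects it. For $m=50$ and $r=1$, the reported robust error tends to about $60\%$ as $L\to\infty$. (The limit is the $a>1/2$ with $m\,\KL(\mathrm{Ber}(a),\mathrm{Ber}(1/2))=r$.) Subtracting a fixed correction does not solve the problem, since the bias depends on the unknown class risks. Moreover, a KL adversary can put weight of order $r/\log L$ on a single class, so no class can be ignored. We therefore ask: \emph{how accurately can robustness to label shift be measured from a few examples of each of many classes?}

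\medskip\noindent\textbf{Summary of contributions}
\begin{enumerate}[label=(\arabic*),itemsep=0pt,topsep=2pt]
\item We determine the minimax error up to constants, and attain it with a simple estimator (Theorem~\ref{thm:rate}). For $1\le r\le\log L$, a small error $\epsilon$ requires $m\asymp r/\epsilon+r^2/(\epsilon^2\log L)$ examples per class. The plug-in requires $m\asymp r/\epsilon^2$ (Proposition~\ref{prop:plug}).
\item We find the exact asymptotic minimax error $r/\sqrt{8m\log L}$, and approach it at all radii simultaneously (Theorem~\ref{thm:sharp}).
\item We determine the minimax excess robust risk for choosing among $K\le\exp(L^{1/3})$ classifiers (Theorem~\ref{thm:select}). The empirical DRO objective does not attain it.
\end{enumerate}

\section{Background and problem formulation}

Fix a classifier. For each class $y\in[L]$ we observe i.i.d.\ losses $\ell_{y1},\dots,\ell_{ym}\in[0,1]$ with mean $\mu_y$, independently across classes. Throughout, $L,m\ge2$. We write $\hat\mu_y$ for the sample mean, and set $\eps_y=\hat\mu_y-\mu_y$ and $\Lambda=\log L$. The reference label distribution $p\in\Delta^L$ is known.

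\begin{assumption}\label{ass}
There is a constant $\rho\ge1$ with $1/(\rho L)\le p_y\le\rho/L$ for all $y$.
\end{assumption}

This is assumed in all our results. The ImageNet training labels satisfy it with $\rho=2$. The constant $C$ and those hidden in $\lesssim$ and $\asymp$ depend only on $\rho$; subscripts show any further dependence.

Let $\KL(\pi,p)=\sum_y\pi_y\log(\pi_y/p_y)$. The \emph{robust risk} is $R_r(\mu)$, where for $v\in\mathbb R^L$
\begin{equation}\label{eq:dual}
R_r(v):=\max_{\KL(\pi,p)\le r}\inner{\pi,v}=\inf_{\lambda>0}\{\lambda r+G_\lambda(v)\},\qquad
G_\lambda(v):=\lambda\log\sum_yp_ye^{v_y/\lambda}.
\end{equation}
The equality is the standard duality for the entropic value-at-risk \citep{evar}. The map $R_r$ is monotone, subadditive and positively homogeneous, and it commutes with adding constants. The quantity $G_\lambda(v)$ is nondecreasing in $v$ and nonincreasing in $\lambda$. For uniform $p$, the range $0\le r\le\log L$ leads from the average risk to the worst-class risk. We study
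\[
\MM(L,m,r):=\inf_{\Rhat}\ \sup\ \E\,|\Rhat-R_r(\mu)|,
\]
where the supremum is over all loss distributions. Three lines of work bear on this problem (see Table~\ref{tbl}).

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Target and method} & \textbf{Error} & \textbf{Reference}\\
\midrule
Distribution of the $\mu_y$ in $W_1$, $m\lesssim\log L$ & $\asymp1/m$ & \citet{tian}\\
The same, $\log L\lesssim m\le L^{2/9-\epsilon}$ & $\asymp1/\sqrt{m\log L}$ & \citet{vinayak}\\
\midrule
Robust risk, plug-in & $\asymp\sqrt{r/m}$ & Proposition~\ref{prop:plug}\\
Robust risk, minimax & $\asymp r/m+r/\sqrt{m\log L}$ & Theorem~\ref{thm:rate}\\
The same, $m\gg\log L$ & $\sim r/\sqrt{8m\log L}$ & Theorem~\ref{thm:sharp}\\
\bottomrule
\end{tabular}
\caption{Estimation from $m$ examples of each of $L$ classes. The last three rows are shown for $1\le r\le\min\{m,\log L\}$.}
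\label{tbl}
\end{table}

\smallskip\noindent\textbf{(1) Example-level DRO}.
\citet{duchi} give upper and lower bounds for estimating and minimising $f$-divergence robust risks, and \citet{aigner} study the corresponding PAC sample complexity. There the adversary reweights losses that are observed exactly. Here it reweights class means that are never observed.

\smallskip\noindent\textbf{(2) Populations of parameters}.
\citet{tian} and \citet{vinayak} estimate the distribution of many binomial parameters in the Wasserstein distance $W_1$. These works are the closest to ours, and we compare with them in \S\ref{sec:compare}.

\smallskip\noindent\textbf{(3) Plug-in evaluation}.
\citet{zhang} use $R_r(\hat\mu)$ both as a training objective and as a metric. Related plug-in measures of group disparity are known to be biased upwards \citep{lum}. For the KL ball, the error is as follows.

\begin{proposition}\label{prop:plug}
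For $0\le r\le\log L$,
\[
\sup\E|R_r(\hat\mu)-R_r(\mu)|\asymp\frac1{\sqrt{Lm}}+\min\Big\{1,\sqrt{\frac rm}\Big\}.
\]
If also $r\ge1$, there are loss distributions for two classifiers such that choosing the one with smaller $R_r(\hat\mu)$ has expected excess robust risk $\gtrsim\min\{1,\sqrt{r/m}\}$.
\end{proposition}

All proofs are in the appendix.

\section{Algorithm: estimating the robust risk from products of losses}

Algorithm~\ref{alg} gives our estimator. It has one parameter, a cutoff $c_0\ge1$, and each evaluation of its objective costs $O(Lm)$ operations. For the 0-1 loss, a class with $x$ errors contributes the product $c^{m-x}(c+1)^x$.

\begin{algorithm}[t]
\caption{\textsc{ProdRisk}$(\ell,p,r,c_0)$}\label{alg}
\begin{algorithmic}[1]
\State For $c\ge c_0$, define $\widehat F(c)=\big(\sum_{y}p_y\prod_{i=1}^m(c+\ell_{yi})\big)^{1/m}-c$.
\State Return $\Rhat_r=\inf_{c\ge c_0}\big\{\frac{rc}{m-1}+\widehat F(c)\big\}$.
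\end{algorithmic}
\end{algorithm}

\subsection{Replacing exponentials by powers}

The exponential $e^{\mu_y/\lambda}$ in \eqref{eq:dual} has no unbiased estimator based on $m$ examples. The power $(c+\mu_y)^m$ has one, namely $\prod_i(c+\ell_{yi})$. Thus $\widehat F(c)$ is a natural estimate of $F_c(\mu)$, where
\[
F_c(v):=\Big(\sum_yp_y(c+v_y)^m\Big)^{1/m}-c .
\]
We do not need the power to approximate the exponential. It is enough that the two induce comparable means, and this follows from the comparison of risk aversions of \citet{pratt}.

\begin{lemma}\label{lem:pratt}
Let $c>0$. If $v_y\ge0$ for all $y$, then $F_c(v)\le G_{c/(m-1)}(v)$. If $-c<v_y\le1$ for all $y$, then $F_c(v)\ge G_{(c+1)/(m-1)}(v)$.
\end{lemma}

The two values of $\lambda$ differ by $1/(m-1)$ for every $c$. Using powers in \eqref{eq:dual} therefore costs at most $r/(m-1)$.

\subsection{Separating the noise from the class risks}\label{sec:noise}

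The products are heavy-tailed, and the sum in $\widehat F(c)$ may be dominated by a few classes with large $\mu_y$. We handle this by sorting. For the analysis only, relabel the classes so that $\mu_1\ge\dots\ge\mu_L$. For a vector $X$, let
\[
\bar X_k:=\frac{\sum_{y\le k}p_yX_y}{\sum_{y\le k}p_y}
\]
be its average over the $k$ hardest classes. Put $s_0=1/c_0\le1$. For $0\le s\le1$ define
\[
W_y(s):=\prod_{i=1}^m\frac{1+s\ell_{yi}}{1+s\mu_y},\qquad Z_k(s):=\frac{\log\bar W_k(s)}{ms},
\]
with $Z_k(0):=\bar\eps_k$ by continuity. The $W_y(s)$ are independent and have mean one. Finally, let
\[
\delta_y^{\pm}:=\max_{k\ge y}\ \max_{0\le s\le s_0}\big(\pm Z_k(s)\big)_+ .
\]

\begin{lemma}\label{lem:sandwich}
For every sample and every $r\ge0$,
\[
-\frac r{m-1}-(1+s_0)R_r(\delta^-)\ \le\ \Rhat_r-R_r(\mu)\ \le\ \frac{rc_0}{m-1}+4R_r(\delta^+).
\]
\end{lemma}

The error of the plug-in is governed by $R_r(\pm\eps)$, and $\eps$ can be of order $m^{-1/2}$ in \emph{every} coordinate. In contrast, $\delta_y^\pm$ involves only averages over at least $y$ classes. These vectors are therefore small outside their first few coordinates, and the adversary can put weight only of order $r/\log L$ on those.

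\subsection{Minimax analysis}

\begin{theorem}\label{thm:rate}
Let $L,m\ge2$ and $0\le r\le\log L$. Put $Q=L\min\{1,r\}^2$ and $\kappa=\min\{m,\log(e+Q)\}$. Then
\[
\MM(L,m,r)\asymp\frac1{\sqrt{Lm}}+\min\Big\{1,\frac r{\sqrt{m\kappa}}\Big\}.
\]
The upper bound is attained by $\min\{1,\Rhat_r\}$ with $c_0=4\sqrt{m/\kappa}$. The lower bound holds already for the 0-1 loss.
\end{theorem}

For $r\le L^{-1/2}$, the robust risk is thus as easy to estimate as the ordinary risk. At $r=L^{-1/2}$ the plug-in loses a factor of order $L^{1/4}$. For $1\le r\le\kappa$ it loses a factor of order $\sqrt{\kappa/r}$.

A more careful choice of the cutoff gives the exact constant.

\begin{theorem}\label{thm:sharp}
Let $L\to\infty$ and $m/\log L\to\infty$, with $\rho$ fixed. Let $r_L\in(0,1]$ satisfy $\log(1/r_L)=o(\log L)$. Uniformly over $r_L\le r\le\log L$,
\[
\MM(L,m,r)=(1+o(1))\,\frac r{\sqrt{8m\log L}} .
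\]
Moreover, for fixed $\eta\in(0,1)$, the single cutoff $c_0=(1+\eta)\sqrt{m/(8\log L)}$ gives
\begin{equation}\label{eq:curve}
\sup\ \E\sup_{r\ge r_L}\frac{|\Rhat_r-R_r(\mu)|}{r}\le\frac{1+\eta+o(1)}{\sqrt{8m\log L}} .
\end{equation}
\end{theorem}

The cutoff has an intuitive meaning. For fair coins and small $s$, $\log W_y(s)$ is roughly Gaussian with variance $ms^2/4$. An average of $L$ such exponentials obeys the law of large numbers up to $ms^2/8=\log L$, which is the freezing point of the random energy model \citep{derrida,benarous}. We stop just short of this point. There, the overestimate on a flat vector $\mu$ equals the underestimate caused by a single very hard class. Each is half the effect of the largest single outlier that cannot be detected.

\subsection{Choosing among classifiers}

Now suppose that each example yields losses for $K$ classifiers $\theta\in[K]$, with arbitrary dependence across $\theta$. Let $\mu(\theta)$ be the vector of class risks of $\theta$. The \emph{excess robust risk} of a choice $\hat\theta$ is $R_r(\mu(\hat\theta))-\min_\theta R_r(\mu(\theta))$.

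\begin{theorem}\label{thm:select}
Let $1\le r\le\log L$ and $2\le K\le\exp(L^{1/3})$, and take $\kappa$ and $c_0$ from Theorem~\ref{thm:rate}. The minimax expected excess robust risk is of order
\[
\min\Big\{1,\frac r{\sqrt{m\kappa}}\Big\}+\frac r{\log L}\min\Big\{1,\sqrt{\frac{\log K}m}\Big\}.
\]
It is attained by choosing the classifier with the smallest $\Rhat_r$.
\end{theorem}

By Proposition~\ref{prop:plug}, the empirical DRO objective misses this rate by an unbounded factor when $r$ and $K$ are fixed and $L,m\to\infty$. Its bias does not cancel between models. It penalises those whose class risks are nearly equal, which are the models that robust training is meant to find.

\subsection{Discussion and comparison to existing results}\label{sec:compare}

At $r\asymp1$, our rate has the same form as the $W_1$ rates of \citet{tian} and \citet{vinayak}. It does not follow from them, because $W_1$ controls $R_r$ very poorly. Starting from $\mu=0$, raising one class risk to $1$ moves the distribution of risks by only $1/L$ in $W_1$, but moves $R_r$ by at least $r/\log(\rho L)$. Our bounds also identify the dependence on $r$, allow arbitrarily large $m$, and give the leading constant.

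Logarithmic gains over the plug-in are familiar for nonsmooth functionals \citep{lepski,cailow,jiao,wuyang}, where they come from best polynomial approximation. We use Lemmas~\ref{lem:pratt} and~\ref{lem:sandwich} instead. Our lower bounds adapt two known constructions: moment matching from that literature, and sparse mixtures from signal detection \citep{ingster,donoho}. The use of moments of order just above one to reach the freezing point is borrowed from the study of random exponential sums \citep{benarous}.

\section{Discussion and future work}

We have determined how well robustness to label shift in a KL ball can be measured and optimised over a finite family of models. \citet{zhang} observed a gap between training and validation robust error that widens with the radius. Proposition~\ref{prop:plug} shows that the evaluation itself can create such a gap, since the validation set has far fewer examples per class. We have run no experiments, and do not claim to know how much of their gap arises in this way.

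Two questions remain. First, Theorem~\ref{thm:sharp} is asymptotic. At ImageNet sizes with $r=1$, its leading term is about $0.019$, and the neglected term $r/(m-1)$ is of the same size. The exact constant for $m\asymp\log L$ would therefore be useful. Second, Assumption~\ref{ass} excludes long-tailed reference distributions, for which the rate should depend on the profile of $p$.

\appendix

\section{Related problems}

\textbf{Nested simulation}.
Risk measures of conditional means suffer from a similar bias \citep{gordy}. It is standard there that a product of independent samples estimates a product of means without bias \citep{rainforth}. The \emph{downward} bias of the empirical entropic risk, studied by \citet{sadana}, has a different source, namely unseen tail events.

\smallskip\noindent\textbf{Fairness}.
\citet{paes} test for disparities among many groups using the conditional value-at-risk and unbiased second moments. \citet{li} estimate worst-case subpopulation performance. In both cases the adversary's density ratio is capped, whereas a KL ball has no such cap.

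\smallskip\noindent\textbf{Binomial mixtures}.
\citet{lee} obtain minimax rates for a smooth mixing density. We assume no smoothness, and isolated classes determine our constant.

\section{Proof of Proposition~\ref{prop:plug}}

By Hoeffding's lemma, $\E\sum_yp_ye^{\pm\eps_y/\lambda}\le e^{1/(8m\lambda^2)}$. Apply Jensen's or Markov's inequality in \eqref{eq:dual} and optimise $\lambda$. For $x>0$ this gives
\begin{equation}\label{eq:plugtail}
\E R_r(\pm\eps)\le\sqrt{\frac r{2m}},\qquad \Prob\Big(R_r(\eps)>\sqrt{\frac{r+x}{2m}}\Big)\le e^{-x}.
\end{equation}
Subadditivity and $R_r(\pm\eps)\ge\pm\inner{p,\eps}$ give
\[
|R_r(\hat\mu)-R_r(\mu)|\le\max_\pm R_r(\pm\eps)\le R_r(\eps)+R_r(-\eps)+|\inner{p,\eps}|.
\]
The error is also at most $1$, and $\E|\inner{p,\eps}|\lesssim1/\sqrt{Lm}$. The upper bound follows.

The lower bound $1/\sqrt{Lm}$ holds for all estimators (Appendix~\ref{app:rate}, Case 1). For the other term, let all losses be fair coins. Put $X=R_r(\eps)=R_r(\hat\mu)-R_r(\mu)$ and $\psi=\min\{1,\sqrt{r/m}\}$. Given the data, draw a uniformly random set of $b$ classes, where $2\le b\le L$. Let $\pi^b$ be the law of the member with the largest $\eps_y$, with ties broken by index. Then $\pi^b_y\le b/L\le\rho bp_y$. By the standard bound for the maximum of independent symmetric binomials,
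\[
\E\inner{\pi^b,\eps}=\E\max_{y\le b}\eps_y\gtrsim\min\{1,\sqrt{(\log b)/m}\}.
\]
If $r\ge\log(2\rho)$, then $\pi^b$ with $b=\lfloor e^r/\rho\rfloor$ lies in the KL ball, and $\log b\gtrsim r$. Otherwise take $(1-w)p+w\pi^2$ with $w=\sqrt{r/(2\rho)}$. Its $\chi^2$-divergence from $p$ is at most $r$, hence so is its KL-divergence. In both cases $\E X\gtrsim\psi$.

For the last claim, add a second classifier with constant loss $(1+\E X)/2$. It is worse by $\E X/2$, and it is chosen whenever $X>\E X/2$. For $r\ge1$, \eqref{eq:plugtail} and $X\le1$ give $\E X_+^2\lesssim\psi^2$. By Cauchy--Schwarz, $\Prob(X>\E X/2)\ge(\E X)^2/(4\E X_+^2)\gtrsim1$. \qed

\section{Proof of Lemma~\ref{lem:pratt}}

Let $\phi(z)=\exp((z^{1/m}-c)/\lambda)$ for $z>0$, and write $x=z^{1/m}$. Then $\phi'(z)$ is a positive multiple of $e^{x/\lambda}x^{1-m}$, whose logarithmic derivative in $x$ is $1/\lambda-(m-1)/x$. So $\phi$ is convex where $x\ge(m-1)\lambda$ and concave where $x\le(m-1)\lambda$. With $z_y=(c+v_y)^m$,
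\[
\phi\Big(\sum_yp_yz_y\Big)=e^{F_c(v)/\lambda},\qquad\sum_yp_y\phi(z_y)=e^{G_\lambda(v)/\lambda}.
\]
For the first claim, take $\lambda=c/(m-1)$, so that all $z_y$ lie in the convex region. For the second, take $\lambda=(c+1)/(m-1)$, so that they all lie in the concave region. Jensen's inequality gives both claims. \qed

\section{Proof of Lemma~\ref{lem:sandwich}}

Since $(1+s)^{-m}\le W_y(s)\le(1+s)^m$, we have $|Z_k(s)|\le1$ and $\delta_y^\pm\in[0,1]$. Fix $c\ge c_0$ and let $s=1/c$. For $y\le k$, the definition of $\delta^\pm$ gives $e^{-ms\delta_y^-}\le\bar W_k(s)\le e^{ms\delta_y^+}$. Multiplying by $p_y$ and summing over $y\le k$, we get
\[
\sum_{y\le k}p_ye^{-ms\delta_y^-}\le\sum_{y\le k}p_yW_y(s)\le\sum_{y\le k}p_ye^{ms\delta_y^+}\qquad\text{for all }k.
\]
The sequence $(c+\mu_y)^m$ is positive and nonincreasing, so it is a nonnegative combination of the indicators $\one_{y\le k}$. Also $(c+\mu_y)^mW_y(s)=\prod_i(c+\ell_{yi})$. Hence
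\[
F_c(v^-)\le\widehat F(c)\le F_c(v^+),\qquad v_y^\pm:=(c+\mu_y)e^{\pm s\delta_y^\pm}-c .
\]
We have $(c+\mu_y)s\le1+s_0\le2$. Together with $e^{-x}\ge1-x$ and $e^x\le1+2x$ on $[0,1]$, this gives
\[
\mu_y-(1+s_0)\delta_y^-\le v_y^-\le1,\qquad v_y^->-c,\qquad0\le v_y^+\le\mu_y+4\delta_y^+ .
\]
Lemma~\ref{lem:pratt} now yields
\[
G_{(c+1)/(m-1)}\big(\mu-(1+s_0)\delta^-\big)\le\widehat F(c)\le G_{c/(m-1)}(\mu+4\delta^+).
\]
By \eqref{eq:dual}, the left inequality implies $\Rhat_r\ge R_r(\mu-(1+s_0)\delta^-)-r/(m-1)$. In the right inequality, take $c=c_0+(m-1)\lambda$ for any $\lambda>0$, and use $G_{c/(m-1)}\le G_\lambda$. This gives $\Rhat_r\le R_r(\mu+4\delta^+)+rc_0/(m-1)$. Subadditivity and homogeneity finish the proof. \qed

\section{Auxiliary lemmas}

We first record two bounds on $R_r$. From \eqref{eq:dual} and $\log x\le x-1$,
\begin{equation}\label{eq:up}
R_r(v)\le\lambda r+\lambda\sum_yp_y(e^{v_y/\lambda}-1)\qquad\text{for all }\lambda>0.
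\end{equation}
For a nonempty set $S$ and $w\in(0,1]$,
\begin{equation}\label{eq:down}
w\log\frac w{p(S)}\le r\quad\Longrightarrow\quad R_r(\one_S)\ge w .
\end{equation}
Indeed, if $w\le p(S)$, take $\pi=p$. Otherwise scale $p$ up on $S$ to mass $w$ and down on the complement. The complement then contributes a nonpositive amount to the divergence.

Let $\eps^*=\max_y|\eps_y|$. Hoeffding's lemma gives $\E\eps^*\le\sqrt{\log(2L)/(2m)}$.

\begin{lemma}\label{lem:reg}
Let $\beta=\min\{\frac12,\frac18+\frac12\eps^*+s_0\}$. For every $k$:
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item $\bar\eps_k-s/2\le Z_k(s)\le\eps^*+s/2$ for $0\le s\le1$;
\item $s\mapsto Z_k(s)+\beta s$ is nondecreasing on $[0,s_0]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g_y=\frac1m\log W_y$. Then $g_y(0)=0$, $g_y'(0)=\eps_y$, and
\begin{equation}\label{eq:g}
-g_y''(s)=\frac1m\sum_i\frac{\ell_{yi}^2}{(1+s\ell_{yi})^2}-\frac{\mu_y^2}{(1+s\mu_y)^2}\in[-1,1].
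\end{equation}
So $|g_y(s)-s\eps_y|\le s^2/2$. This gives the upper bound in (a), and with Jensen's inequality the lower bound.

On $[0,s_0]$, \eqref{eq:g} is also at most $\hat\mu_y-\mu_y^2+2s_0\le\frac14+\eps^*+2s_0$. Thus $g_y(s)+\beta s^2$ is convex and vanishes at $0$, so $h_y(s)=g_y(s)/s+\beta s$ is nondecreasing. Now
\[
Z_k(s)+\beta s=\frac1{ms}\log\frac{\sum_{y\le k}p_ye^{msh_y(s)}}{\sum_{y\le k}p_y}.
\]
This exponential mean is nondecreasing both in its parameter $ms$ and in the values $h_y(s)$, which proves (b).
\end{proof}

Define $\zeta_y(\sigma)=\max_{k\ge y}\max_{0\le s\le\sigma}|Z_k(s)|$, so that $\delta_y^\pm\le\zeta_y(s_0)$. We use the inequality of \citet{vbe}: independent centred $X_j$ satisfy $\E|\sum_jX_j|^q\le2\sum_j\E|X_j|^q$ for $1\le q\le2$.

\begin{lemma}\label{lem:lln}
Let $1<q\le2$, $q<q'\le3$, $0\le\sigma\le1$ and $T=\sigma\sqrt m$. For every $y\in[L]$,
\[
\E\zeta_y(\sigma)\le\frac{C_{q,q'}}{\sqrt m}\,(1+T)^5\exp\Big(\frac{(q'-1)(1+\sigma)T^2}8\Big)\,y^{-(q-1)/q}.
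\]
\end{lemma}

\begin{proof}
\emph{Removing the logarithm.} Let $U_k=|\bar\eps_k|+\frac1m\int_0^\sigma|\bar W_k''(s)|\,ds$. Since $\bar W_k(0)=1$ and $\bar W_k'(0)=m\bar\eps_k$, we have $|\bar W_k(s)-1|\le msU_k$ for $s\le\sigma$. If $\bar W_k(s)\ge\frac12$, this gives $|Z_k(s)|\le2U_k$. Otherwise $1\le2msU_k$, and Lemma~\ref{lem:reg}(a) gives $0\le-Z_k(s)\le U_k+s/2\le(1+ms^2)U_k$. Hence
\begin{equation}\label{eq:U}
\zeta_y(\sigma)\le(2+T^2)\max_{k\ge y}U_k .
\end{equation}

\emph{A maximal inequality.} Let the $X_j$ be independent and centred, with $\|X_j\|_q\le M$. Doob's inequality, the von Bahr--Esseen inequality and Assumption~\ref{ass} give $\E\max_{n\le k<2n}|\bar X_k|\le C_qMn^{1/q-1}$, where $k$ is restricted to $[L]$. Summing over $n=y,2y,4y,\dots$ yields
\begin{equation}\label{eq:max}
\E\max_{k\ge y}|\bar X_k|\le C_qMy^{-(q-1)/q}.
\end{equation}

\emph{Moments.} Fix $s\le\sigma$. Each factor of $W_j(s)$ has mean one and variance at most $s^2/4$, and lies in $[(1+s)^{-1},1+s]$. Since $|q'-2|\le1$, Taylor's theorem bounds its moment of order $q'$ by $1+q'(q'-1)(1+s)s^2/8$. Therefore
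\[
\|W_j(s)\|_{q'}\le\exp\big((q'-1)(1+\sigma)T^2/8\big).
\]
By \eqref{eq:g}, $|g_j'(s)|\le|\eps_j|+s$, and so
\[
|W_j''|=W_j\,|m^2(g_j')^2+mg_j''|\le mW_j\,(2m\eps_j^2+2T^2+1).
\]
Every moment of $\sqrt m\,\eps_j$ is bounded uniformly, by Hoeffding's inequality. H\"older's inequality then gives $\|W_j''(s)\|_q\le C_{q,q'}\,m(1+T^2)\|W_j(s)\|_{q'}$. Also $\E W_j''(s)=0$, because $\E W_j\equiv1$.

Apply \eqref{eq:max} to $\eps_j$ and to $W_j''(s)$, and integrate over $0\le s\le T/\sqrt m$. Substituting in \eqref{eq:U} proves the lemma.
\end{proof}

The last lemma is Le Cam's method with two priors. Given $\mu$, the losses are independent Bernoulli variables.

\begin{lemma}\label{lem:lecam}
Let $\Pi_0,\Pi_1$ be priors on $\mu$, and let $D>0$. Suppose that $R_r(\mu)\le\frac12$ almost surely under $\Pi_0$, and that $R_r(\mu)\ge\frac12+D$ with probability at least $1-\alpha$ under $\Pi_1$. If the two laws of the data have total variation distance at most $\tau$, then $\MM\ge D(1-\alpha-\tau)/2$.
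\end{lemma}

\begin{proof}
Given an estimator $\Rhat$, let $f=\min\{1,(\Rhat-\frac12)_+/D\}$. Its Bayes risks are at least $D\,\E_0f$ and $D(\E_1(1-f)-\alpha)$. These sum to at least $D(1-\alpha-\tau)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\subsection*{Upper bound}

Here $s_0\le\frac14$, $ms_0^2=\kappa/16$ and $1\le\kappa\lesssim\Lambda$. Write $\zeta_y=\zeta_y(s_0)$, which is nonincreasing in $y$. Lemma~\ref{lem:reg}(a), and Lemma~\ref{lem:lln} with $q=2$ and $q'=3$, give
\[
\E\zeta_1\lesssim\sqrt{\Lambda/m},\qquad\E\zeta_y\lesssim\frac{e^{\kappa/16}}{\sqrt{my}}\le\frac{(e+Q)^{1/16}}{\sqrt{my}} .
\]
Let $B=\lceil L^{1/4}\rceil$. Apply \eqref{eq:up} to $\one_{y<B}$ with $\lambda=4/\Lambda$, and to $(\zeta_y\one_{y\ge B})_y$ with $\lambda=\zeta_B$. (The latter vector vanishes if $\zeta_B=0$.) We obtain
\[
R_r(\zeta)\le\frac{4(r+\rho L^{-1/2})}\Lambda\,\zeta_1+r\zeta_B+2\sum_yp_y\zeta_y .
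\]
Since $Q\le L$, taking expectations gives
\[
\E R_r(\zeta)\lesssim\frac{r+L^{-1/2}}{\sqrt{m\Lambda}}+\frac{rL^{-1/16}}{\sqrt m}+\frac{(e+Q)^{1/16}}{\sqrt{Lm}} .
\]
In the last term, use $(e+Q)^{1/16}\lesssim1+\sqrt{Q/\log(e+Q)}$ and $\sqrt{Q/L}\le r$. Also $r/(m-1)\le rc_0/(m-1)\le8r/\sqrt{m\kappa}$. Lemma~\ref{lem:sandwich} now gives
\begin{equation}\label{eq:unclipped}
\E|\Rhat_r-R_r(\mu)|\lesssim\frac1{\sqrt{Lm}}+\frac r{\sqrt{m\kappa}} .
\end{equation}
Clipping at $1$ does not increase the error, and makes it at most $1$ because $\Rhat_r\ge0$.

\subsection*{Lower bound}

Let $\bar r=\min\{1,r\}$, so that $Q=L\bar r^2$. Let $Q_0$ be a sufficiently large constant depending on $\rho$. In each case we apply Lemma~\ref{lem:lecam} with $\alpha+\tau\le\frac12$. We use $\tau\le\frac12\sqrt{\chi^2}$.

\smallskip\noindent\emph{Case 1: a common shift.}
Compare $\mu\equiv\frac12$ with $\mu\equiv\frac12+D$, where $D=1/(4\sqrt{Lm})$. Then $\chi^2=(1+4D^2)^{Lm}-1\le e^{1/4}-1$. So $\MM\gtrsim1/\sqrt{Lm}$ for all parameters. This settles the case $Q\le Q_0$, where $r\lesssim L^{-1/2}$. Indeed, either $r=\sqrt{Q/L}$, or $L=Q\le Q_0$ and $r\le\log Q_0$.

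\smallskip\noindent\emph{Case 2: $Q>Q_0$ and $m\ge\frac14\log Q$.}
Here $\kappa\asymp\log Q$. Let $k=\lceil1/r\rceil$, so that $1/\bar r\le k\le2/\bar r$ and $k^2\le4L/Q$. Take $k$ disjoint blocks of $b=\lfloor L/k\rfloor\ge L/(2k)$ classes. Let $S$ consist of one uniformly random class from each block, chosen independently. Compare $\mu\equiv\frac12$ with
\[
\mu=\tfrac12+h\one_S,\qquad h=\tfrac14\sqrt{(\log Q)/m}\le\tfrac12 .
\]
The blocks are independent, so
\[
1+\chi^2=\Big(1+\frac{(1+4h^2)^m-1}b\Big)^k\le\exp\Big(\frac{kQ^{1/4}}b\Big)\le\exp(8Q^{-3/4}).
\]
Let $w=r/\log(\rho Q)$. Then $w\le\bar r$; for $r>1$ this uses $Q=L$ and $r\le\log L$. Hence $w/p(S)\le\bar r\rho L/k\le\rho Q$, and \eqref{eq:down} gives $R_r(\one_S)\ge w$. We may take $D=hw\asymp r/\sqrt{m\kappa}$.

\smallskip\noindent\emph{Case 3: $Q>Q_0$ and $m<\frac14\log Q$.}
Here $\kappa=m$. Let $x_j=j/(2m)$ for $0\le j\le m$. By Lagrange interpolation, every polynomial $f$ of degree at most $m$ satisfies
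\[
f(1)=\sum_ja_jf(x_j),\qquad a_j=\prod_{i\ne j}\frac{2m-i}{j-i},\qquad\sum_j|a_j|\le\frac{(4m)^m}{m!}\le(4e)^m .
\]
Put $A=\sum_j(a_j)_+=1+\sum_j(-a_j)_+$, so that $1\le A\le(4e)^m\le Q^{0.6}$. Let $\nu_0$ give mass $(a_j)_+/A$ to each $x_j$. Let $\nu_1$ give mass $(-a_j)_+/A$ to each $x_j$ and mass $1/A$ to the point $1$. These probability measures have the same first $m$ moments.

Let $n=\lfloor\bar rL/(4\rho)\rfloor$, so that $n\ge\bar rL/(8\rho)\ge Q/(8\rho)$. Under $\Pi_i$, draw $\mu_1,\dots,\mu_n$ independently from $\nu_i$, and set $\mu_y=\frac12$ on $N=\{y>n\}$. The likelihood of a class is a polynomial of degree $m$ in $\mu_y$, so $\tau=0$. Under $\Pi_0$ every $\mu_y$ is at most $\frac12$.

Under $\Pi_1$, let $S=\{y:\mu_y=1\}$. By Chebyshev's inequality, $|S|\ge n/(2A)$ except with probability $\alpha\le4A/n\le32\rho Q^{-0.4}$. On this event $p(S)\ge\bar r/(16\rho^2A)$. Also $p(N)\ge1-\bar r/4$. Set
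\[
w=\min\Big\{1,\frac r{2\log(16\rho^2A)}\Big\}\le\bar r,\qquad\pi=w\,p(\cdot\mid S)+(1-w)\,p(\cdot\mid N).
\]
Then $\KL(\pi,p)\le w\log(16\rho^2A)-\log(1-\bar r/4)\le r$, and $\inner{\pi,\mu}=\frac12+\frac w2$. We may take $D=w/2\gtrsim\min\{1,r/m\}$. \qed

\section{Proof of Theorem~\ref{thm:sharp}}

We prove \eqref{eq:curve} and a lower bound with factor $1-\eta$, for each fixed $\eta\in(0,1)$. Letting $\eta\downarrow0$ gives the first claim. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in the loss distributions and in $r\ge r_L$, but may depend on $\eta$ and $\rho$.

\subsection*{Upper bound}

Here $s_0=\sqrt{8\Lambda/m}/(1+\eta)\to0$. Let
\[
B=\lceil L^{1/(1+\eta)}\rceil,\qquad\sigma_y=s_0\,\frac{\log y}{\log B}\quad(1\le y\le B).
\]
Then $m\sigma_y^2/8\le(\log y)/(1+\eta)$. Take $q=1+\eta/2$, and take $q'>q$ so close to $q$ that $(q'-1)/(1+\eta)<(q-1)/q$. By Lemma~\ref{lem:lln}, there is $\gamma=\gamma(\eta)>0$ such that, for large $L$,
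\begin{equation}\label{eq:levels}
\E\zeta_y(\sigma_y)=O(m^{-1/2}y^{-\gamma})\qquad(1\le y\le B).
\end{equation}
Recall that $r_L=L^{-o(1)}$. Taking $y=B$ in \eqref{eq:levels}, and $\lambda=2/\log(L/B)$ in \eqref{eq:up}, we get
\begin{equation}\label{eq:small}
\E\zeta_B(s_0)=o\Big(\frac{r_L}{\sqrt{m\Lambda}}\Big),\qquad R_r(\one_{y<B})\le\frac{2(r+\rho\sqrt{B/L})}{\log(L/B)}=O\Big(\frac r\Lambda\Big).
\end{equation}

\emph{Underestimation.} Let $y<B$, and let $n$ be the power of two with $n\le y<2n$. For $k\ge y$ and $s\le\sigma_n$, we have $-Z_k(s)\le\zeta_n(\sigma_n)$. For $\sigma_n\le s\le s_0$, Lemma~\ref{lem:reg}(b) gives $-Z_k(s)\le\zeta_n(\sigma_n)+\beta(s_0-\sigma_n)$. Moreover $s_0-\sigma_n\le s_0\log(2B/y)/\log B$. So for all $y\in[L]$,
\[
\delta_y^-\le\frac{\beta s_0}{\log B}\,u_y+H\one_{y<B}+\zeta_B(s_0),
\]
where
\[
u_y=\Big(\log\frac By\Big)_+,\qquad H=\frac{s_0}{\log B}+\sum_{n=2^j<B}\zeta_n(\sigma_n).
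\]
By \eqref{eq:levels}, $\E H=O(m^{-1/2})$. By \eqref{eq:up} with $\lambda=1$,
\[
R_r(u)\le r+\rho B(1+\Lambda)/L=(1+o(1))\,r .
\]
Next, $\beta\le\frac18+\frac12\eps^*+s_0$, where $\E\eps^*+s_0=o(1)$, and $s_0/(8\log B)\le1/\sqrt{8m\Lambda}$. Finally, $1/(m-1)=o(1/\sqrt{m\Lambda})$. Combining these facts with \eqref{eq:small} and Lemma~\ref{lem:sandwich} yields
\begin{equation}\label{eq:under}
\sup_{r\ge r_L}\frac{R_r(\mu)-\Rhat_r}r\le\frac1{\sqrt{8m\Lambda}}+Y^-,
\end{equation}
where $Y^-\ge0$ and $\E Y^-=o(1/\sqrt{m\Lambda})$.

\emph{Overestimation.} Let $J=\lceil\sqrt\Lambda\rceil$, $t_j=js_0/J$ and $V=\max_{1\le j\le J}\max_k\bar W_k(t_j)$. Rounding $s$ up to the grid and using Lemma~\ref{lem:reg}(b), we get
\[
\delta_1^+\le\frac J{ms_0}\log(1+V)+\frac{s_0}J .
\]
Let $\mathcal N$ consist of $L$ and the powers of two below $L$. For each $k$ there is $n\in\mathcal N$ with $k\le n\le2k$, and then $\bar W_k\le2\rho^2\bar W_n$ by positivity. Each $\bar W_n(t_j)$ has mean one, so $\E V\le2\rho^2J|\mathcal N|=O(J\Lambda)$. By Jensen's inequality, $\E\delta_1^+=O((\log\Lambda)/\sqrt m)$.

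Since $\delta_y^+\le\delta_1^+\one_{y<B}+\zeta_B(s_0)$, \eqref{eq:small} and Lemma~\ref{lem:sandwich} give
\begin{equation}\label{eq:over}
\sup_{r\ge r_L}\frac{\Rhat_r-R_r(\mu)}r\le\frac{c_0}{m-1}+Y^+,
\end{equation}
where $Y^+\ge0$ and $\E Y^+=o(1/\sqrt{m\Lambda})$. The larger of the two deterministic terms in \eqref{eq:under} and \eqref{eq:over} is $c_0/(m-1)=(1+\eta+o(1))/\sqrt{8m\Lambda}$. This proves \eqref{eq:curve}.

\subsection*{Lower bound}

Compare $\mu\equiv\frac12$ with the prior that raises one uniformly random class by
\[
h=(1-\eta)\sqrt{\Lambda/(2m)}=o(1).
\]
The likelihood ratio is $L^{-1}\sum_yV_y$, where $V_y=\prod_i(1+2h(2\ell_{yi}-1))$. Under $\mu\equiv\frac12$, the $V_y$ are independent with mean one. For $q=1+\eta$,
\[
\E V_y^q=\Big(\frac{(1+2h)^q+(1-2h)^q}2\Big)^m=L^{q(q-1)(1-\eta)^2+o(1)} .
\]
Since $q(1-\eta)^2<1$, the von Bahr--Esseen inequality gives
\[
\E\Big|L^{-1}\sum_yV_y-1\Big|^q\le2^{q+1}L^{1-q}\,\E V_1^q\to0 .
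\]
So $\tau\to0$, and $\tau$ does not depend on $r$. For $0<r\le\Lambda$, \eqref{eq:down} allows $D=hr/\log(\rho L)$ with $\alpha=0$. Lemma~\ref{lem:lecam} gives $\MM\ge(1-\eta-o(1))\,r/\sqrt{8m\Lambda}$. \qed

\section{Proof of Theorem~\ref{thm:select}}

\subsection*{Upper bound}

Let $\theta^*$ be an optimal classifier. The excess robust risk is at most $1$, and it is at most
\[
\big[\Rhat_r(\theta^*)-R_r(\mu(\theta^*))\big]+\max_\theta\big[R_r(\mu(\theta))-\Rhat_r(\theta)\big].
\]
By \eqref{eq:unclipped} and $r\ge1$, the first bracket has expectation $\lesssim r/\sqrt{m\kappa}$.

For the second, define the quantities of \S\ref{sec:noise} separately for each $\theta$, and let $B=\lceil\sqrt L\rceil$. By \eqref{eq:up} with $\lambda=2/\Lambda$, we have $R_r(\one_{y<B})\lesssim r/\Lambda$. Lemma~\ref{lem:sandwich} then gives
\[
R_r(\mu(\theta))-\Rhat_r(\theta)\lesssim\frac rm+\frac r\Lambda\,\delta_1^-(\theta)+\delta_B^-(\theta).
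\]
By Lemma~\ref{lem:reg}(a), Hoeffding's inequality and a union bound,
\begin{equation}\label{eq:head}
\E\max_\theta\delta_1^-(\theta)^2\lesssim\min\{1,\log(KL)/m\}.
\end{equation}
So the term in $\delta_1^-$ contributes at most a constant times $r/\sqrt{m\Lambda}+(r/\Lambda)\min\{1,\sqrt{(\log K)/m}\}$. It remains to show that $\E\max_\theta\delta_B^-(\theta)\lesssim1/\sqrt{m\kappa}$.

Let $J=\lceil\kappa\rceil$ and $t_j=js_0/J$. Rounding $s$ down to the grid and using Lemma~\ref{lem:reg}(b), we get
\[
\delta_B^-\le\frac1{\sqrt{m\kappa}}+\max_{0\le j\le J}\ \max_{k\ge B}\,(-Z_k(t_j))_+ .
\]
The squared weights in an average $\bar X_k$ sum to at most $\rho^2/k$. For $j=0$, Hoeffding's lemma therefore gives
\[
\E\max_{\theta}\max_{k\ge B}|\bar\eps_k|\lesssim\sqrt{\frac{\log(KL)}{mB}}\lesssim\frac{L^{-1/12}}{\sqrt m}.
\]
For $j\ge1$ we use the inequality of \citet{maurer}: independent $X_y\ge0$ satisfy
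\[
\Prob\Big(\sum_y(\E X_y-X_y)\ge x\Big)\le\exp\Big(-\frac{x^2}{2\sum_y\E X_y^2}\Big)\qquad(x>0).
\]
Here $\E W_y(t_j)^2\le e^{ms_0^2/4}\lesssim L^{1/64}$ and $J\lesssim\Lambda$. So for $k\ge B$,
\[
\Prob\Big(\bar W_k(t_j)<1-\frac1{2J}\Big)\le\exp(-L^{2/5}/C).
\]
As $\log K\le L^{1/3}$, the union of these events over $\theta$, $j$ and $k$ has probability $\lesssim L^{-2}$. Outside the union,
\[
-Z_k(t_j)\le\frac1{Jmt_j}\le\frac1{ms_0}=\frac4{\sqrt{m\kappa}} .
\]
On the union, use $\delta_B^-\le\delta_1^-$. By \eqref{eq:head} and Cauchy--Schwarz, its contribution to the expectation is $\lesssim L^{-5/6}/\sqrt m$. Since $\kappa\lesssim\Lambda$, all these terms are $\lesssim1/\sqrt{m\kappa}$.

\subsection*{Lower bound}

For the first term, give classifier $1$ the pair of priors from the relevant case of Appendix~\ref{app:rate}. Give every other classifier the constant loss $\frac12+\frac D2$. Under $\Pi_0$, not choosing classifier $1$ costs at least $D/2$. Under $\Pi_1$, choosing it costs at least $D/2$, outside an event of probability $\alpha$. The worst-case expected excess is therefore at least $D(1-\alpha-\tau)/4\gtrsim\min\{1,r/\sqrt{m\kappa}\}$.

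For the second term, let all losses vanish outside class $1$. Then $R_r(\mu(\theta))=\mu_1(\theta)R_r(\one_{\{1\}})$, and $R_r(\one_{\{1\}})\ge r/\log(\rho L)$ by \eqref{eq:down}. On class $1$, let the $K$ losses be independent Bernoulli variables. One unknown classifier has mean $\frac12-h$ and the rest have mean $\frac12$, where $h$ is a small constant times $\min\{1,\sqrt{(\log K)/m}\}$. The pairwise KL-divergences of these $K$ hypotheses are $O(mh^2)$. By Fano's inequality, or Pinsker's inequality when $K=2$, every rule misses the best classifier with probability bounded away from zero under some hypothesis. Its expected excess is then $\gtrsim hr/\Lambda$. \qed

\end{document}
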